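# Spinning Factors in In-Network Rank Minimization: A Sharp Threshold for the Dual Step Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The in-network solver of Mardani, Mateos and Giannakis estimates a low-rank matrix through two factors, and its optimality guarantee presumes that the factors converge. The factors, however, are determined only up to a common rotation. This paper asks whether they can rotate forever, and what then becomes of the estimates. For every penalty coefficient, an explicit threshold is found for the dual step size, below which the global optimum is unstable. The threshold is positive for almost all data, it is the exact stability boundary for large penalties, and its worst case is computed on every graph. For rank two, large penalties and steps below the threshold, almost every initialization in a prescribed compact part of the centralized basin of attraction leads to factors that spin at a constant rate. The estimates then converge geometrically to a matrix that is not optimal. The rate of spin and the bias are obtained in closed form to leading order.

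## I. Introduction

Let $Y$ be a data matrix with $T$ columns, observed on an index set $\Omega$, and let $\mathcal P_\Omega$ set the unobserved entries to zero. For $\lambda>0$, a standard low-rank estimate is

$$\text{(P1)}\qquad \hat X\in\arg\min_X\ \tfrac12|\mathcal P_\Omega(Y-X)|^2+\lambda\|X\|_*.$$

Mardani, Mateos and Giannakis [1] solve (P1), and an extension with a sparse term, when the rows of $Y$ are spread over a network. Agent $n$ represents its rows as $L_nQ_n'$. The alternating-direction method of multipliers (AD-MoM), with penalty $c$ and dual step size $\mu$, drives the $Q_n$ towards agreement. If the factors converge and a residual test holds, their product solves (P1) [1, Prop. 2].

Multiplying all factors by one orthogonal matrix changes no estimate. The estimates could therefore settle while the factors keep turning. Can this happen, and would it matter?

Later theory gives little reason to expect it. For convex multi-block problems with an error bound, a small dual step ensures convergence [2]. For non-convex consensus problems, proximal variants with $\mu=c$ large reach stationary points [3], and related variants avoid strict saddles [4], [5]. A primal method reaches the optimum of an unregularized factorization when an exact fit exists [6]. The known negative results use specially constructed instances [7]–[9]. Rotations have also been studied in federated learning [10], but as a misalignment *between* agents.

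This paper shows that the *common* rotation destabilizes the global optimum, on almost all data and for every $c$, once $\mu$ is below an explicit $\mu_*(c)$. The threshold is exact for large $c$, and its supremum over the data is a simple graph quantity (Section III). Below it, the estimates can converge to a wrong answer (Section IV). Consequences for the customary choice $\mu=c$ and for the sparse term are drawn in Section V. None of this contradicts [1, Prop. 2], whose hypothesis is what fails.

Several ideas are borrowed. The reduction of a primal–dual Jacobian to a symmetric matrix pencil follows [4], where it is applied to saddles. Here the centralized cost has no negative curvature, and the instability comes from the multipliers. Drift along group orbits is classical [11], and underlies the chiral phases of non-reciprocal systems [12]. The rank-two slow equation below is the Lorenz system [13] at infinite Prandtl number, and its energy estimate is standard in fluid stability.

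Section VI concludes, and the longer proofs are in the Appendix.

*Notation.* The prime denotes transposition, $|\cdot|$ the Frobenius norm, and $\|\cdot\|$ the spectral norm. Bold letters are $N$-tuples of matrices, and $\mathbf 1Z:=(Z,\dots,Z)$. An $N\times N$ matrix acts on the agent index. A $\rho\times\rho$ matrix multiplies each member of a tuple from the right. Throughout, $G$ is orthogonal and $\Xi$ is skew-symmetric, both of size $\rho\times\rho$.

## II. Preliminaries and Problem Statement

The network graph has Laplacian $\Lambda$, neighborhoods $\mathcal J_n$ and degree matrix $D=\mathrm{diag}(d_n)$. Put $\beta:=2\sum_nd_n$. The following is assumed throughout.

**(a1)** *The graph is connected, and $N\ge2$.*

**(a2)** *The factors have $\rho\ge2$ columns, and $1\le\mathrm{rank}(\hat X)\le\rho$.*

The space $\mathcal Z$ of tuples summing to zero carries the inner product $\langle\mathbf u,\tilde{\mathbf u}\rangle_\dagger:=\langle\mathbf u,\Lambda^\dagger\tilde{\mathbf u}\rangle$, where $\Lambda^\dagger$ is the pseudoinverse. Thus $|\mathbf u|_\dagger^2$ is the energy dissipated when currents $\mathbf u$ are injected into a network of unit resistors.

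Agent $n$ has the cost

$$f_n(L,Q):=\tfrac12|\mathcal P_{\Omega_n}(Y_n-LQ')|^2+\tfrac\lambda2|L|^2+\tfrac{\lambda}{2N}|Q|^2 .$$

The distributed matrix completion (DMC) algorithm [1, Alg. 4] starts from $\mathbf O[0]=0$ and random $\mathbf Q[1],\mathbf L[1]$. It repeats three steps.

**[S1]** $\mathbf O[k]=\mathbf O[k-1]+\mu\Lambda\mathbf Q[k]$.

**[S2]** $Q_n[k+1]=\arg\min_Q\big\{f_n(L_n[k],Q)+\langle O_n[k],Q\rangle+c\sum_{m\in\mathcal J_n}|Q-\tfrac12(Q_n[k]+Q_m[k])|^2\big\}$.

**[S3]** $L_n[k+1]=\arg\min_Lf_n(L,Q_n[k+1])$.

Let $L_n(Q)$ be the minimizer in [S3], and let $\varphi_n(Q)$ be the minimum value. Put $\Phi:=\sum_n\varphi_n$ and $\nabla\varphi(\mathbf Q):=(\nabla\varphi_n(Q_n))_n$. These functions are real analytic, and $\varphi_n(QG)=\varphi_n(Q)$. The residual $E_n:=\mathcal P_{\Omega_n}(Y_n-L_n(Q)Q')$ satisfies $E_nQ=\lambda L_n(Q)$, so

$$\nabla\varphi_n(Q)=\big(\tfrac\lambda NI-\tfrac1\lambda E_n'E_n\big)Q.\tag{1}$$

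Let $\mathcal B:=\mathrm{diag}(\nabla^2_{QQ}f_n)\succ0$, evaluated at the current $L_n$, and let $\mathcal M:=\mathcal B+2cD$. For $k\ge2$, DMC iterates the analytic map $F:(\mathbf Q,\mathbf O)\mapsto(\mathbf Q^+,\mathbf O^+)$, with $\mathbf O\in\mathcal Z$, given by

$$\mathcal M(\mathbf Q^+-\mathbf Q)=-\nabla\varphi(\mathbf Q)-\mathbf O-c\Lambda\mathbf Q,\qquad\mathbf O^+=\mathbf O+\mu\Lambda\mathbf Q^+.\tag{2}$$

This map commutes with right multiplication by $G$.

Write $\hat X=\hat L\hat Q'$, splitting the singular values evenly between the factors. Then $\hat Q$ minimizes $\Phi$ [1, Lemma 1]. Optimality in (P1) shows that $\hat E:=\mathcal P_\Omega(Y-\hat X)$ obeys

$$\|\hat E\|\le\lambda,\qquad\hat E\hat Q=\lambda\hat L,\qquad\hat E'\hat L=\lambda\hat Q.\tag{3}$$

The optimal multipliers are $\hat O_n:=-\nabla\varphi_n(\hat Q)=\hat E_n'\hat L_n-\frac\lambda N\hat Q$. The corresponding fixed points form the orbit $\mathcal O:=\{(\mathbf 1\hat QG,\hat{\mathbf O}G)\}$.

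Put $H_n:=\nabla^2\varphi_n(\hat Q)$, $H:=\mathrm{diag}(H_n)$, $\bar H:=\sum_nH_n$ and $\mathcal G:=\{\hat Q\Xi\}$. Differentiating $\nabla\varphi_n(\hat QG)=-\hat O_nG$ in $G$ gives

$$H\,\mathbf 1\hat Q\Xi=-\hat{\mathbf O}\Xi.\tag{4}$$

Some results also need the usual identifiability condition of matrix completion.

**(a3)** *The rank of $\hat X$ is $\rho$, and $\mathcal P_\Omega$ is injective on the tangent space $\{l\hat Q'+\hat Lq'\}$.*

**Lemma 1.** *Under (a3), $\bar H\succeq0$ and $\ker\bar H=\mathcal G$.*

*Proof.* The value $\langle q,\bar Hq\rangle$ is the minimum over $l$ of

$$|\mathcal P_\Omega(l\hat Q'+\hat Lq')|^2+\lambda|l|^2+\lambda|q|^2-2\langle\hat Eq,l\rangle.$$

By (3), the last three terms sum to at least $|\lambda l-\hat Eq|^2/\lambda$. A zero value thus forces $l\hat Q'+\hat Lq'=0$ and $\lambda l=\hat Eq$. The first equation gives $q=\hat QZ$ for some $Z$, and the second gives $l=\hat LZ$. Hence $Z+Z'=0$. The reverse inclusion follows by summing (4) over $n$. ∎

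## III. A Threshold for the Dual Step Size

By (4), the form $H+c\Lambda$ vanishes at $\mathbf 1\hat Q\Xi$, yet this vector is not in its kernel unless $\hat{\mathbf O}\Xi=0$. So if $\hat{\mathbf O}\ne0$, the optimum is a saddle of the augmented Lagrangian in the primal variables, however large $c$ is. Stability requires the multipliers to follow a rotation quickly enough. The relevant speed is

$$\boxed{\ \mu_*(c):=\max_{\Xi:\ \hat Q\Xi\ne0}\ \frac{|\hat{\mathbf O}\Xi|_\dagger^2}{|\mathcal P_\Omega(\hat L\Xi\hat Q')|^2+(\lambda+\beta c)|\hat Q\Xi|^2}\ }\tag{5}$$

The denominator equals $\langle\mathbf 1\hat Q\Xi,\mathcal M\,\mathbf 1\hat Q\Xi\rangle$ at the optimum.

### A. Instability below the threshold

The first result holds for every penalty and does not need (a3). It is proved in Appendix A.

**Proposition 1.** *Let $c>0$ and $0<\mu<\mu_*(c)$. At every point of $\mathcal O$, the Jacobian of $F$ has a real eigenvalue larger than one. Suppose also that one of the following holds.*

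*i) $\mathbf O[0]=0$, the pair $(\mathbf Q[1],\mathbf L[1])$ has a density, and all but at most one of the matrices $\mathcal P_{\Omega_n}(Y_n)$ have rank $T$.*

*ii) The triple $(\mathbf Q[1],\mathbf L[1],\mathbf O[0])$, with $\mathbf O[0]\in\mathcal Z$, has a density, and either the graph is not bipartite or $\mathcal P_\Omega(Y)$ has rank $T$.*

*Then there is a constant $\eta>0$ such that, almost surely,*

$$\limsup_{k\to\infty}\ \min_G|\mathbf Q[k]-\mathbf 1\hat QG|\ge\eta.$$

### B. Stability above the threshold

For large penalties, (5) is the exact boundary. See Appendix B for the proof.

**Proposition 2.** *Under (a3), there is $c_0$ such that the following holds for $c\ge c_0$ and $\mu_*(c)<\mu\le2c$. Every trajectory of $F$ starting close enough to $\mathcal O$ converges geometrically to a point of $\mathcal O$.*

### C. Size of the threshold

The next result, proved in Appendix C, shows that the instability is generic. It also gives the best rule for avoiding it without knowledge of the data.

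**Proposition 3.** *i) Fix $\Omega$, $\lambda$, $\rho$ and the assignment of rows to agents. For almost every $Y$, each solution obeying (a2) has $\hat{\mathbf O}\ne0$, and $\mu_*(c)>0$ for all $c$.*

*ii) On every connected graph, the supremum over all instances obeying (a2) is*

$$\sup\mu_*(c)=\frac{\lambda^2\max_n\Lambda^\dagger_{nn}}{\lambda+\beta c}.\tag{6}$$

## IV. Spinning Factors

It remains to find what the algorithm does below the threshold. Assume (a3) and $\hat{\mathbf O}\ne0$. Since $\mu_*(c)$ is of order $1/c$, set $\mu=\nu/c$ with $\nu>0$ fixed, and define

$$\nu_*:=\lim_{c\to\infty}c\,\mu_*(c)=\max_{\Xi\ne0}\frac{|\hat{\mathbf O}\Xi|^2_\dagger}{\beta|\hat Q\Xi|^2}.\tag{7}$$

The following cases are treated.

**(a4)** *Either $\rho=2$ and $\nu$ is any number in $(0,\nu_*)$; or the maximizer in (7) is unique up to scale, and $\nu<\nu_*$ is sufficiently close to $\nu_*$.*

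### A. Slow dynamics of the multipliers

For $\mathbf u\in\mathcal Z$, define the skew-symmetric matrix $\Gamma(\mathbf u)$ by

$$\beta\langle\hat Q\Gamma(\mathbf u),\hat Q\Xi\rangle=-\langle\mathbf u,\hat{\mathbf O}\Xi\rangle_\dagger\quad\text{for all }\Xi.\tag{8}$$

In a frame that turns with the factors, the multiplier error will be shown to follow

$$\dot{\mathbf u}=\mathfrak f(\mathbf u):=-\nu\mathbf u-(\hat{\mathbf O}+\mathbf u)\Gamma(\mathbf u)\tag{9}$$

in the time $t=k/c^2$. The matrix $\Gamma(\mathbf u)$ is the angular velocity of the frame. Call a solution *complete* if it is defined and bounded for all $t\in\mathbb R$. The next lemma is proved in Appendix D.

**Lemma 2.** *If $\nu>\nu_*$, the origin is a hyperbolic sink of (9), and it is the only complete solution. Under (a4), the origin is a hyperbolic saddle, and every other complete solution tends to one of two hyperbolic sinks $\mathbf u_\pm\ne0$ as $t\to\infty$.*

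### B. Convergence to biased estimates

Let $\mathcal A$ be the set of matrices from which the centralized gradient flow of $\Phi$ converges to $\{\hat QG\}$. It is open by Lemma 1. The main result, proved in Appendix E, uses the zero initial multipliers of [1] and needs no rank condition on the local data.

**Proposition 4.** *Assume (a3) and $\hat{\mathbf O}\neq0$. Let $\mathcal C$ be a compact set of initializations $(\mathbf Q[1],\mathbf L[1])$ whose averages $\frac2\beta\sum_nd_nQ_n[1]$ lie in $\mathcal A$. Let $\mathbf O[0]=0$ and $\mu=\nu/c$. The following holds for all sufficiently large $c$.*

*i) If $\nu>\nu_*$, then DMC converges geometrically to a point of $\mathcal O$ from every initialization in $\mathcal C$.*

*ii) Under (a4), for almost every initialization in $\mathcal C$ there are a tuple $\mathbf Q^\infty$ and a rotation $\Theta\ne I$ such that*

$$\mathbf Q[k]-\mathbf Q^\infty\Theta^k\to0,\qquad L_n[k]Q_n[k]'\to X_n^\infty,$$

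*both geometrically. With $\zeta>0$ equal to $|\mathbf u_+|^2_\dagger$ or $|\mathbf u_-|^2_\dagger$,*

$$\langle\mathbf Q^\infty,\Lambda\mathbf Q^\infty\rangle=\frac{\zeta}{c^2}+O(c^{-3}),\qquad\langle\mathcal P_\Omega(X^\infty-\hat X),\hat X\rangle=\frac{\zeta}{2c}+O(c^{-2}).\tag{10}$$

*iii) If $\rho=2$ in ii), then*

$$\nu_*=\frac{|\hat{\mathbf O}|^2_\dagger}{\beta\|\hat X\|_*},\qquad\zeta=\Big(1-\frac\nu{\nu_*}\Big)|\hat{\mathbf O}|^2_\dagger,$$

*and the angle of $\Theta$ is $\pm\sqrt{\nu(\nu_*-\nu)}\,/c^2+O(c^{-3})$.*

All solutions of (P1) agree on $\Omega$, by strict convexity of the fitting term. So (10) shows that $X^\infty$ does not solve (P1).

**Remark 1 (Why the multipliers do not remove the error).** Step [S1] accumulates the disagreement among agents, so a constant nonzero disagreement would make the multipliers diverge. A rotating disagreement can have bounded partial sums, and can therefore persist. A stopping rule that monitors only changes in the estimates or local costs will then report convergence.

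## V. Applications

### A. The customary choice $\mu=c$

Let $T=\rho=2$, with all entries observed. Agent $n$ holds $Y_n=(\lambda+\sigma)I_2$ with $\sigma>0$, and every other agent holds a zero row. Then $\hat L_n=\hat Q=\sqrt\sigma I_2$ and $\hat E_n=\lambda I_2$. Hence

$$\mu_*(c)=\frac{\lambda^2\Lambda^\dagger_{nn}}{\sigma+\lambda+\beta c},\tag{11}$$

and the rank condition of Proposition 1 i) holds.

For two agents with $\lambda=\sigma=1$, this gives $\mu_*(0.1)=5/48>0.1$. So with $\mu=c=0.1$, the factors almost surely fail to converge to an optimum. On a ring, $\Lambda^\dagger_{nn}=(N^2-1)/(12N)$ and $\beta=4N$. Every choice $\mu=c<\lambda/\sqrt{48}$ then fails in the same way once $N$ is large.

### B. Fully observed data

If all entries are observed, (a3) reduces to $\mathrm{rank}(\hat X)=\rho$. In this case every non-optimal stationary point of the factorized cost, and hence of $\Phi$, has a direction of negative curvature [14]. The gradient flow of the coercive analytic function $\Phi$ converges, and it avoids such points from almost every start. Thus $\mathcal A$ has full measure.

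Consequently, for almost all data with $\mathrm{rank}(\hat X)=\rho=2$, any $\nu<\nu_*$ and any initial density, the probability of converging to a non-optimal estimate tends to one as $c\to\infty$. This happens although the problem has no spurious local minimum.

### C. The sparse term and traffic anomalies

The general estimator of [1], used there to detect traffic anomalies, replaces $Y$ by $Y-RA$ in (P1) and adds $\lambda_1\|A\|_1$. Its solver [1, Alg. 1] uses the cost $f_n(L,Q,B)$ obtained by replacing $Y_n$ with $Y_n-R_nB$. Steps [S1]–[S3] are run with $B=B_n[k]$, together with

$$\begin{aligned}
\mathbf M[k]&=\mathbf M[k-1]+\mu(\mathbf B[k]-\mathbf A[k]),\qquad\mathbf P[k]=\mathbf P[k-1]+\mu\Lambda\mathbf A[k],\\
c(I+2D)\mathbf A[k+1]&=\mathrm{soft}_{\lambda_1/N}\big(\mathbf M[k]-\mathbf P[k]+c\mathbf B[k]+c(2D-\Lambda)\mathbf A[k]\big),\\
B_n[k+1]&=\arg\min_B\big\{f_n(L_n[k+1],Q_n[k+1],B)+\langle M_n[k],B\rangle+\tfrac c2|B-A_n[k+1]|^2\big\}.
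\end{aligned}$$

Here soft denotes entrywise soft-thresholding. Given a solution $(\hat X,\hat A)$, define $\hat{\mathbf O}$ and (5) using $\hat E:=\mathcal P_\Omega(Y-\hat X-R\hat A)$. An optimal fixed point is obtained with $A_n=B_n=\hat A$, $M_n=R_n'\hat E_n$ and $P_n=M_n-R'\hat E/N$. Appendix F shows that the same threshold appears.

**Proposition 5.** *Let $\mathrm{rank}(\hat X)=\rho$, and let the entries of $R'\hat E$ off the support of $\hat A$ have modulus below $\lambda_1$. Suppose $(Z,a)\mapsto\mathcal P_\Omega(Z+Ra)$ is injective for $Z$ in the tangent space and $a$ supported within the support of $\hat A$.*

*Suppose $\mu$ is not a generalized eigenvalue of the two quadratic forms in (5), and an odd number of these eigenvalues exceed $\mu$. Then the Jacobian at the above fixed point has a real eigenvalue larger than one. For $\rho=2$, this covers every $c>0$ and every $0<\mu<\mu_*(c)$.*

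## VI. Concluding Summary

The rotational freedom of a factorization imposes a lower bound on the dual step size of in-network AD-MoM. The bound is explicit, generically positive, and exact for large penalties. Below it, the factors can spin while the estimates converge to a biased limit. The limit was identified for large penalties, over the whole unstable range in rank two and near the threshold in higher rank. For moderate penalties, and in the presence of the sparse term, instability was proved but the limiting behavior was not determined.

## Appendix

### A. Proof of Proposition 1

Evaluate $\mathcal M$ at the optimum, and linearize (2). An eigenvector $(\mathbf q,\mathbf o)$ with eigenvalue $z=1+s\ne1$ has $\mathbf o=\mu z\Lambda\mathbf q/s$. Thus $z$ is an eigenvalue exactly when

$$\mathcal R(s):=s\mathcal M+H+(c+\mu+\mu/s)\Lambda\tag{12}$$

is singular. Let $\Xi$ attain (5), and put $\mathbf v:=\mathbf 1\hat Q\Xi$ and $\mathbf w:=\Lambda^\dagger\hat{\mathbf O}\Xi/\mu$. By (4),

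$$\langle\mathbf v+s\mathbf w,\mathcal R(s)(\mathbf v+s\mathbf w)\rangle=s\big(\langle\mathbf v,\mathcal M\mathbf v\rangle-|\hat{\mathbf O}\Xi|^2_\dagger/\mu\big)+O(s^2).$$

This is negative for small $s>0$. The symmetric matrix $\mathcal R(s)$ is positive definite for large $s$, so it is singular at some $s>0$.

*States trapped near $\mathcal O$ form a null set.* Take the normal slice to the compact manifold $\mathcal O$ at one of its points. Follow $F$ by a smoothly chosen rotation that returns the image to the slice. The derivative of this *reduced map* is the map induced by the Jacobian modulo the tangent space of $\mathcal O$. The Jacobian is the identity on that tangent space, so the eigenvalue $z>1$ survives.

Split the slice into the spectral subspace for $|z|>1$ and its spectral complement, with adapted norms. In a small ball, a difference of two points whose unstable component dominates keeps this property and grows geometrically. The points that never leave the ball therefore lie on a Lipschitz graph of positive codimension. By Fubini's theorem, the states that never leave a small tube around $\mathcal O$ form a null set.

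*Null sets are avoided.* An analytic map on a Euclidean space whose derivative is onto at one point pulls null sets back to null sets. At the origin, the Jacobian determinant of $F$ equals that of

$$\partial\mathbf Q^+/\partial\mathbf Q=\mathcal M^{-1}\big[c(2D-\Lambda)+\lambda^{-1}\mathrm{diag}\big(\mathcal P_{\Omega_n}(Y_n)'\mathcal P_{\Omega_n}(Y_n)\big)\big].$$

The matrix $2D-\Lambda$ is positive semidefinite. It is singular only for bipartite graphs, and its null tuples then have members $\pm Z$. So the bracket is positive definite under either hypothesis.

It remains to treat the map from the initialization to the state at $k=2$. In case ii), restricting to $L_n[1]=L_n(Q_n[1])$ reduces it to $F$, up to an invertible linear change of variables. In case i), its derivative at the origin satisfies $\mathrm d\mathbf O[1]=\mu\Lambda\,\mathrm d\mathbf Q[1]$ and

$$(\tfrac\lambda N+2cd_n)\,\mathrm dQ_n[2]=\mathcal P_{\Omega_n}(Y_n)'\,\mathrm dL_n[1]+\big(c(2D-\Lambda)\,\mathrm d\mathbf Q[1]-\mathrm d\mathbf O[1]\big)_n.$$

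Any $\mathrm d\mathbf O[1]\in\mathcal Z$ is attainable. Adding $\mathbf 1Z$ to $\mathrm d\mathbf Q[1]$ then adjusts $\mathrm dQ_n[2]$ for the exceptional agent, and the $\mathrm dL_n[1]$ adjust the others. The derivative is therefore onto. Almost surely, the state thus leaves the tube infinitely often.

Finally, suppose $\mathbf Q[k]$ and $\mathbf Q[k+1]$ are both within $\eta$ of $\{\mathbf 1\hat QG\}$. Their difference is $\mathbf 1Z+O(\eta)$ for some $Z$. Summing the first equation of (2) over the agents gives $Z=O(\eta)$. The same equation then gives $\mathbf O[k]=-\nabla\varphi(\mathbf Q[k])+O(\eta)$. For small $\eta$ the state lies in the tube, and the claim follows. ∎

### B. Proof of Proposition 2

Put $K:=H+c\Lambda$. For large $c$, $K$ is positive definite on the $\mathcal M$-orthogonal complement of $\mathbf 1\mathcal G$. Otherwise, unit vectors violating this would accumulate, as $c\to\infty$, at a vector $\mathbf 1q\ne0$ with $\langle q,\bar Hq\rangle\le0$. Since $\mathcal M/c\to2D$, one would also have $q\perp\mathcal G$, contradicting Lemma 1.

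Let $\mathcal R(s)\mathbf q=0$ with $s\ne0$ and complex $\mathbf q\neq0$. Decompose $\mathbf q=\mathbf v+\mathbf w$, where $\mathbf v=\mathbf 1\hat Q\Xi$ and $\mathbf w$ lies in the complement. Put

$$a:=\mathbf v^*\mathcal M\mathbf v,\qquad b:=\mathbf w^*\mathcal M\mathbf w,\qquad h:=\mathbf w^*K\mathbf w,\qquad e:=\mathbf w^*\Lambda\mathbf w.$$

Testing with $\mathbf v$ gives $sa=-\mathbf v^*H\mathbf w$. Hence $\mathbf w\ne0$, and $b,h>0$. Testing with $\mathbf w$ then gives

$$sb-\bar sa+h+\mu e+\mu e/s=0.\tag{13}$$

*Nonreal $s$.* The imaginary part of (13) gives $\mu e=|s|^2(a+b)$. The real part becomes $b(|1+s|^2-1)=-h-|s|^2a<0$. So $|z|<1$.

*Real $s>0$.* By (4), (5) and Cauchy–Schwarz, $sa\le\sqrt{\mu_*ae}$. Hence $sa\le\mu e/s$, and the left side of (13) is positive. This is impossible.

*Real $s\le-2$.* The bound $\varphi_n\le f_n(\hat L_n,\cdot)$ is tight at $\hat Q$, so $H\preceq\mathcal B$. Also $\Lambda\preceq2D$. Therefore $K\preceq\mathcal M$ and $\mu\Lambda\prec2\mathcal M$, which gives $\mathcal R(s)\prec s^{-1}(s+1)(s+2)\mathcal M\preceq0$. This too is impossible.

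It remains to exclude the eigenvalue one from the reduced map. Suppose the Jacobian minus the identity sends $(\mathbf q,\mathbf o)$ to a tangent vector $(\mathbf v,\hat{\mathbf O}\Xi)$ of $\mathcal O$. Then

$$\mathcal M\mathbf v=-K\mathbf q-\mathbf o,\qquad\mu\Lambda\mathbf q=\hat{\mathbf O}\Xi.$$

Pairing the first equation with $\mathbf v$ gives $\langle\mathbf v,\mathcal M\mathbf v\rangle=|\hat{\mathbf O}\Xi|_\dagger^2/\mu$. Since $\mu>\mu_*$, this forces $\Xi=0$. Then $\mathbf q=\mathbf 1q$ with $\bar Hq=0$, and $\mathbf o=-H\mathbf q$. By Lemma 1 and (4), $(\mathbf q,\mathbf o)$ is tangent to $\mathcal O$.

The derivative of the reduced map thus has spectral radius below one, so the distance to $\mathcal O$ decays geometrically. Each step of $F$ is bounded by a multiple of this distance. Hence the iterates converge geometrically. ∎

### C. Proof of Proposition 3

*i)* Since $\rho\ge2$, $\mu_*=0$ holds only if $\hat{\mathbf O}=0$. Consider the set of $Y$ for which $\Phi$ has a minimizer $Q\ne0$ with $\nabla\varphi_n(Q)=0$ for all $n$. This set is semialgebraic, so if it is not null it has an interior point $Y$.

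Replace each $Y_n$ by $\sqrt{a_n}\,Y_n$, with $a_n$ near one. The local costs become $a_n\psi_n(Q)+\frac\lambda{2N}|Q|^2$, where $\psi_n$ does not depend on $a$. Semialgebraic selection [15] provides such minimizers $Q(a)$, of class $C^2$ on some open box. With $p_n:=\psi_n(Q(a))$ and $r:=\frac\lambda{2N}|Q(a)|^2$, local stationarity gives

$$a_n\partial_jp_n+\partial_jr=0\quad\text{for all }j,n.$$

Equality of mixed partial derivatives yields $\partial_jp_n=0$ for $j\ne n$. Hence $r$ is constant, and so is every $p_n$.

It follows that a fixed $Q(\tilde a)$ is a minimizer for every $a$ in the box. Since $\nabla\psi_n(Q(\tilde a))=-\lambda Q(\tilde a)/(N\tilde a_n)$, this requires

$$\Big(1-\frac1N\sum_n\frac{a_n}{\tilde a_n}\Big)Q(\tilde a)=0$$

for all $a$ in the box, a contradiction.

*ii)* Put $\Psi_n:=\hat E_n'\hat E_n/\lambda^2$, so that $\sum_n\Psi_n\preceq I$ by (3). Let $Z:=\hat Q\Xi$, and let $g_n$ be the columns of $(\Lambda^\dagger)^{1/2}$. By (1), $\hat O_n\Xi=\lambda(\Psi_n-I/N)Z$. The operator $(x_n)\mapsto\sum_n(I\otimes\Psi_n^{1/2})x_n$ is a contraction, and $\sum_ng_n=0$. Therefore

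$$|\hat{\mathbf O}\Xi|_\dagger^2=\lambda^2\Big|\sum_ng_n\otimes\Psi_nZ\Big|^2\le\lambda^2\sum_n|g_n|^2\langle Z,\Psi_nZ\rangle\le\lambda^2|Z|^2\max_n\Lambda_{nn}^\dagger.$$

This proves the upper bound in (6). Example (11) approaches it as $\sigma\to0$. ∎

### D. Proof of Lemma 2

All inner products on $\mathcal Z$ in this proof are $\langle\cdot,\cdot\rangle_\dagger$. Put $\mathcal K\mathbf u:=-\hat{\mathbf O}\Gamma(\mathbf u)$. By (8), $-\Gamma$ is the adjoint of $\Xi\mapsto\hat{\mathbf O}\Xi$ when skew matrices have squared norm $\beta|\hat Q\Xi|^2$. So $\mathcal K$ is self-adjoint and positive semidefinite, with top eigenvalue $\nu_*$. Moreover,

$$\mathfrak f(\mathbf u)=(\mathcal K-\nu)\mathbf u-\mathbf u\Gamma(\mathbf u),\qquad\tfrac{d}{dt}|\mathbf u|^2=2\langle\mathbf u,(\mathcal K-\nu)\mathbf u\rangle.\tag{14}$$

This settles the case $\nu>\nu_*$, and shows that the origin is a hyperbolic saddle under (a4).

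*Rank two.* Let $J$ be the rotation by $\pi/2$, and put $\tau:=\nu/\nu_*$. The tuples $\hat{\mathbf O}$ and $\hat{\mathbf O}J$ are orthogonal and have equal norms. Write $\hat{\mathbf O}+\mathbf u=x\hat{\mathbf O}+y\hat{\mathbf O}J+\mathbf u_\perp$ orthogonally. Then $\Gamma=-\nu_*yJ$, and (9) becomes

$$\dot x=\nu(1-x)-\nu_*y^2,\qquad\dot y=\nu_*(x-\tau)y,\qquad\dot{\mathbf u}_\perp=-\nu\mathbf u_\perp+\nu_*y\,\mathbf u_\perp J.$$

A complete solution has $\mathbf u_\perp\equiv0$. If $y\equiv0$, then $x\equiv1$, which is the origin. Otherwise $y$ never vanishes. The function

$$\tfrac12(x-\tau)^2+\tfrac12y^2-\tau(1-\tau)\log|y|$$

is proper on each open half-plane, and its derivative is $-\nu(x-\tau)^2$. LaSalle's principle gives convergence to $x=\tau$, $y=\pm\sqrt{\tau(1-\tau)}$. There the planar Jacobian has trace $-\nu$ and determinant $2\nu_*^2y^2>0$, so these points are hyperbolic sinks. They satisfy

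$$|\mathbf u_\pm|^2=(1-\tau)|\hat{\mathbf O}|^2,\qquad\Gamma(\mathbf u_\pm)=\mp\sqrt{\nu(\nu_*-\nu)}\,J.\tag{15}$$

*General rank.* Let $\mathbf e$ be a unit eigenvector for the simple eigenvalue $\nu_*$, and put $\mathbf p:=-\mathbf e\Gamma(\mathbf e)$. Then $\mathbf p\perp\mathbf e$. Also $\mathbf p\ne0$, because $\langle\mathbf p,\hat{\mathbf O}\rangle=-\langle\mathbf e,\mathcal K\mathbf e\rangle=-\nu_*$.

First take $\nu=\nu_*$. By (14), the $\alpha$-limit set of a complete solution is an invariant subset of the line $\mathbb R\mathbf e$. Since $\mathfrak f(\xi\mathbf e)=\xi^2\mathbf p$, that set is $\{0\}$. As $|\mathbf u|$ is nonincreasing, the solution is zero.

For every $\nu$, the tuple $\mathbf U:=\hat{\mathbf O}+\mathbf u$ obeys $\frac d{dt}|\mathbf U|^2=2\nu\langle\mathbf U,\hat{\mathbf O}-\mathbf U\rangle$. So complete solutions have $|\mathbf U|\le|\hat{\mathbf O}|$. By compactness, they become uniformly small as $\nu\to\nu_*$.

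A parameter-dependent local center manifold contains all sufficiently small complete solutions [16]. Here it has the form $\mathbf u=\xi\mathbf e+\xi^2\mathbf h_\nu+O(\xi^3)$, with $\mathbf h_{\nu_*}=(\nu_*-\mathcal K)^{-1}\mathbf p\perp\mathbf e$. Projecting (14) onto $\mathbf e$ gives

$$\dot\xi=(\nu_*-\nu)\xi-(a+o(1))\xi^3,\qquad a=\langle\mathbf p,(\nu_*-\mathcal K)^{-1}\mathbf p\rangle>0.$$

This is a supercritical pitchfork. For $\nu$ slightly below $\nu_*$ it has two hyperbolic sinks, which attract every small $\xi\neq0$. The transverse eigenvalues remain in the open left half-plane. ∎

### E. Proof of Proposition 4

Put $\varepsilon:=1/c$ and $\ell:=\log c$. The constants $C,\kappa>0$ and $\gamma\in(0,1)$ may change from line to line. They do not depend on $\varepsilon$ or on the initialization in $\mathcal C$.

**Step 1: Approach to the optimal orbit.** Let $\mathrm{av}(\mathbf Q):=\frac2\beta\sum_nd_nQ_n$, $\Pi:=I-\mathbf 1\,\mathrm{av}$ and $W:=I-(2D)^{-1}\Lambda$. The matrix $W$ is a strict contraction on the range of $\Pi$ in the $D$-weighted norm. Likewise, $W'$ is a strict contraction on $\mathcal Z$ in the $D^{-1}$-weighted norm. These norms are used for $\boldsymbol\delta$ and $x_1$ below.

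Step [S2] reads $\mathbf Q^+=W\mathbf Q+\varepsilon\mathbf g$, where

$$\mathbf g=-(2D+\varepsilon\mathcal B)^{-1}\big[\nabla_Qf(\mathbf L,\mathbf Q)+\mathbf O-\mathcal B(2D)^{-1}\Lambda\mathbf Q\big].\tag{16}$$

Set $\bar Q:=\mathrm{av}(\mathbf Q)$, $\boldsymbol\delta:=\Pi\mathbf Q$ and $\mathbf U[k]:=\mathbf O[k-1]+2\nu\varepsilon D\boldsymbol\delta[k]$. Then $\mathbf O=\mathbf U-\nu\varepsilon(2D-\Lambda)\boldsymbol\delta$, and exactly

$$\boldsymbol\delta^+=W\boldsymbol\delta+\varepsilon\Pi\mathbf g,\qquad\bar Q^+=\bar Q+\varepsilon\,\mathrm{av}(\mathbf g),\qquad\mathbf U^+=\mathbf U+2\nu\varepsilon^2D\Pi\mathbf g.\tag{17}$$

For $k=1$, $\mathbf g$ and its derivatives are bounded on $\mathcal C$. For $k\ge2$, $\mathbf g$ is a smooth function of $(\boldsymbol\delta,\bar Q,\mathbf U,\varepsilon)$. On compact sets, and for a smooth function $\mathbf h$,

$$\mathrm{av}(\mathbf g)=-\nabla\Phi(\bar Q)/\beta+O(|\boldsymbol\delta|+\varepsilon),\qquad2D\Pi\mathbf g=-\mathbf U+\mathbf h(\bar Q)+O(|\boldsymbol\delta|+\varepsilon).$$

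These expansions may be differentiated in $\bar Q$.

Fix a compact neighborhood of $\{\hat QG\}$ and of the gradient-flow paths issued from the averages in $\mathcal C$. Suppose $\bar Q$ has so far stayed there, with $|\mathbf U|\le1+\max|\mathbf h|$. Then $|\boldsymbol\delta[k]|\le C(\gamma^k+\varepsilon)$, and the last recursion in (17) gives $|\mathbf U|\le\max|\mathbf h|+O(\varepsilon)$.

The recursion for $\bar Q$ is an Euler scheme for the gradient flow, with perturbations totaling $O(\varepsilon)$ over $O(1/\varepsilon)$ steps. So $\bar Q$ reaches any prescribed neighborhood of $\{\hat QG\}$ in $O(1/\varepsilon)$ steps. There, by Lemma 1, its distance $\varrho$ to that set obeys $\varrho^+\le(1-\kappa\varepsilon)\varrho+C\varepsilon(|\boldsymbol\delta|+\varepsilon)$. The supposed bounds therefore persist forever, and

$$|\boldsymbol\delta[k]|\le C(\gamma^k+\varepsilon),\qquad\varrho[k]\le C(e^{-\kappa\varepsilon k}+\varepsilon).\tag{18}$$

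Both quantities are $O(\varepsilon)$ from $k_0:=\lceil C\ell/\varepsilon\rceil$ onwards. Also $\mathbf U[k_0]=O(\varepsilon\ell)$.

**Step 2: The moving frame.** For $k\ge k_0$, write uniquely

$$\bar Q=(\hat Q+\varepsilon b)G,\qquad\boldsymbol\delta=\varepsilon\mathbf wG,\qquad\mathbf U=(\hat{\mathbf O}+\mathbf u)G,$$

where $\hat QG$ is the nearest point of the orbit, so that $b\perp\mathcal G$. The variables $b,\mathbf w,\mathbf u$ are uniformly bounded. With $x_1:=\mathbf u+\Lambda\mathbf w$, expanding (16) in the frame $G=I$ gives

$$2D\mathbf g=-\mathbf u-\varepsilon\big[H(\mathbf 1b+\mathbf w)-\mathcal B(2D)^{-1}x_1\big]+O(\varepsilon^2).$$

Define $S\mathbf u:=\sum_nH_n(\Pi\Lambda^\dagger\mathbf u)_n$. By (4) and (8), the projection of $S\mathbf u$ onto $\mathcal G$ is $\beta\hat Q\Gamma(\mathbf u)$. Let $b_0(\mathbf u)\perp\mathcal G$ solve $\bar Hb_0=S\mathbf u-\beta\hat Q\Gamma(\mathbf u)$, and put $x_2:=b-b_0(\mathbf u)$. Since $\mathbf w=\Pi\Lambda^\dagger(x_1-\mathbf u)$,

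$$\sum_nH_n(b+w_n)=\bar Hx_2-\beta\hat Q\Gamma(\mathbf u)+Sx_1.\tag{19}$$

Insert these expressions in (17), and split the increment of $\bar Q$ along $\mathcal G$ and $\mathcal G^\perp$. For fixed linear maps $A_2,A_3$, this yields

$$\begin{aligned}
x_1^+&=W'x_1+O(\varepsilon),\\
x_2^+&=(I-\varepsilon\bar H/\beta)x_2+\varepsilon A_2x_1+O(\varepsilon^2),\\
\mathbf u^+&=\mathbf u+\varepsilon^2\big[\mathfrak f(\mathbf u)-(\hat{\mathbf O}+\mathbf u)(A_3x_1)\big]+O(\varepsilon^3),\\
G^+G'&=I+\varepsilon^2\big[\Gamma(\mathbf u)+A_3x_1\big]+O(\varepsilon^3).
\end{aligned}\tag{20}$$

Each remainder is the stated power of $\varepsilon$ times a smooth function of $x:=(x_1,x_2,\mathbf u)$ and $\varepsilon$. With $j:=k-k_0$, it follows that $|x_1|\le C(\gamma^j+\varepsilon)$ and $|x_2|\le C(e^{-\kappa\varepsilon j}+\varepsilon)$. Hence $\mathbf u$ tracks (9) on intervals of bounded length in $t=\varepsilon^2j$.

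**Step 3: Neighborhoods of equilibria.** Let $\mathbf u_0$ be a hyperbolic zero of $\mathfrak f$. Divide the three fixed-point equations of (20) by $1,\varepsilon,\varepsilon^2$. At $\varepsilon=0$, their Jacobian is block triangular and invertible. So there is a locally unique fixed point $x_\varepsilon=(0,0,\mathbf u_0)+O(\varepsilon)$. For $\mathbf u_0=0$ it is $x=0$, which represents $\mathcal O$.

Choose a quadratic form $p$ whose derivative along the linearization of (9) at $\mathbf u_0$ is at most $-|\cdot|^2$. Let $\Delta=(\Delta_1,\Delta_2,\Delta_3)$ be the difference of two points in the ball of radius $r$ about $(0,0,\mathbf u_0)$. By (20) and Young's inequality,

$$\begin{aligned}
|\Delta_1^+|^2-|\Delta_1|^2&\le-2\kappa|\Delta_1|^2+C\varepsilon^2|\Delta|^2,\\
|\Delta_2^+|^2-|\Delta_2|^2&\le-\kappa\varepsilon|\Delta_2|^2+\kappa|\Delta_1|^2+C\varepsilon^2|\Delta|^2,\\
p(\Delta_3^+)-p(\Delta_3)&\le\varepsilon^2\big(-\tfrac12|\Delta_3|^2+C|\Delta_1|^2+C(r+\varepsilon)|\Delta|^2\big).
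\end{aligned}$$

Put $V(\Delta):=|\Delta_1|^2+|\Delta_2|^2+C_1p(\Delta_3)$. Choosing $C_1$ large, then $r$ small, and then $\varepsilon$ small gives

$$V(\Delta^+)-V(\Delta)\le-\kappa\varepsilon^2|\Delta|^2.\tag{21}$$

Any orbit that stays in the ball thus converges to $x_\varepsilon$. If $\mathbf u_0$ is a sink, then $V$ is positive definite. In that case a smaller ball, with radius independent of $\varepsilon$, is attracted to $x_\varepsilon$ geometrically.

**Step 4: A dichotomy.** Call an initialization *exceptional* if its orbit never enters the smaller ball of a sink.

Under (a4), there is $t_1>0$ such that, for small $\varepsilon$, every exceptional orbit stays in the ball about $0$ for all $j\ge j_1:=\lceil t_1/\varepsilon^2\rceil$. Otherwise there would be exceptional orbits, with $\varepsilon_i\to0$, lying outside that ball at times $t_i\to\infty$. Shift these times to zero and apply the Arzelà–Ascoli theorem. The limit is a nonzero complete solution of (9) that stays away from the sinks. This contradicts Lemma 2.

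If $\nu>\nu_*$, the same argument shows that no initialization is exceptional. Then $x\to0$ and $G^+G'\to I$ geometrically, which proves i).

**Step 5: Exceptional initializations are null.** Assume (a4), and let $\mathbf e$ be a unit top eigenvector of $\mathcal K$. Vary an exceptional initialization in the direction

$$\mathrm d\mathbf L[1]=0,\qquad\mathrm d\bar Q[1]=0,\qquad\mathrm d\boldsymbol\delta[1]=(2\nu D)^{-1}\mathbf e\,G[k_0].$$

This gives $\mathrm d\mathbf U[1]=\varepsilon\mathbf eG[k_0]$.

Consider first $k\le k_0$. As long as $|\mathrm d\bar Q|+|\mathrm d\mathbf U|\le\sqrt\varepsilon$, differentiating (17) gives

$$|\mathrm d\boldsymbol\delta[k]|\le C(\gamma^k+\varepsilon^{3/2}),\qquad\mathrm d\mathbf U[k]=\mathrm d\mathbf U[1]+O(\varepsilon^{3/2}\ell).$$

Since $\nabla^2\Phi(\bar Q)\succeq-C\varrho I$, one also has

$$|\mathrm d\bar Q^+|\le\big(1+C\varepsilon(\varrho+|\boldsymbol\delta|+\varepsilon)\big)|\mathrm d\bar Q|+C\varepsilon(|\mathrm d\boldsymbol\delta|+|\mathrm d\mathbf U|).$$

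By (18), the product of the prefactors up to $k_0$ is bounded. So $\mathrm d\bar Q=O(\varepsilon\ell)$, and the provisional bound persists. Pass to the moving frame at $k_0$, and divide the variation by $\varepsilon$. This leaves

$$\mathrm d\mathbf u=\mathbf e+o(1),\qquad\mathrm dx_1=O(\varepsilon^{-1/2}),\qquad\mathrm dx_2=O(\ell/\varepsilon).$$

Consider next $0\le j\le j_1$, and let $\bar m$ be the maximum of $|\mathrm d\mathbf u|$ over this range. By (20), $m:=|\mathrm dx_2|+\sqrt\varepsilon|\mathrm dx_1|$ obeys $m^+\le(1-\kappa\varepsilon)m+C\varepsilon^{3/2}\bar m$. Consequently,

$$|\mathrm dx_2|\le C\big(e^{-\kappa\varepsilon j}\ell/\varepsilon+\sqrt\varepsilon\,\bar m\big),\qquad|\mathrm dx_1|\le C\big(\gamma^j\varepsilon^{-1/2}+e^{-\kappa\varepsilon j}\ell+\varepsilon\bar m\big).$$

The recursion for $\mathrm d\mathbf u$ is an Euler scheme for the variational equation of (9), with perturbations

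$$O\big(\varepsilon^2|\mathrm dx_1|+\varepsilon^3|\mathrm dx_2|+\varepsilon^2(|x_1|+\varepsilon)\bar m\big).$$

These sum to $O(\varepsilon\ell+\varepsilon\bar m)$. By Gronwall's inequality, $\bar m=O(1)$, and $\mathrm d\mathbf u$ follows the variational equation up to $o(1)$.

Now $\mathbf u[k_0]=-\hat{\mathbf O}+o(1)$ and $\Gamma(\hat{\mathbf O})=0$. The limiting path is therefore $\mathbf u(t)=-e^{-\nu t}\hat{\mathbf O}$. Along it, the variational equation has the operator $(1-e^{-\nu t})\mathcal K-\nu$, which preserves the line $\mathbb R\mathbf e$. So at $j_1$ one has $\mathrm dx=(0,0,\alpha\mathbf e)+o(1)$, with $\alpha>0$ fixed. Since $\mathbf e$ is an unstable eigenvector at the origin, $p(\mathbf e)<0$. Hence $V(\mathrm dx)<0$ for small $\varepsilon$.

On the other hand, any two exceptional orbits stay in the ball from $j_1$ onwards and converge to $0$. By (21), their difference at $j_1$ has $V\ge0$. Each exceptional initialization is thus the vertex of a truncated open cone containing no other one. The exceptional set has no Lebesgue density point, so it is null.

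**Step 6: The limit.** For every other initialization, $x$ converges geometrically to the fixed point near some $\mathbf u_0\in\{\mathbf u_\pm\}$. Then $G^+G'$ converges geometrically to

$$\Theta_0=I+\varepsilon^2\Gamma(\mathbf u_0)+O(\varepsilon^3).$$

Here $\Gamma(\mathbf u_0)\neq0$, since otherwise $\mathfrak f(\mathbf u_0)=-\nu\mathbf u_0\ne0$. The sequence $\Theta_0^{-k}G[k]$ has geometrically small increments, and so has a limit $G_\infty$. This gives the rotating asymptote, with $\Theta:=G_\infty'\Theta_0G_\infty$. The estimates depend only on $x$, so they converge geometrically.

At the fixed point, $x_1$ and $x_2$ are $O(\varepsilon)$, and $\Lambda\mathbf w=-\mathbf u_0+O(\varepsilon)$. This gives the first formula in (10).

For the second, work in the frame $G=I$. By (19), $\sum_n\nabla\varphi_n(Q_n)=-\varepsilon\beta\hat Q\Gamma(\mathbf u_0)+O(\varepsilon^2)$, and the leading term is orthogonal to $\hat Q$. Linearize (1), pair with $\hat Q$, and sum over $n$ using (3). The result is

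$$O(\varepsilon^2)=-\varepsilon\langle\mathbf w,\hat{\mathbf O}\rangle+2\langle\mathcal P_\Omega(X^\infty-\hat X),\hat X\rangle.$$

Pairing $\mathfrak f(\mathbf u_0)=0$ with $\hat{\mathbf O}+\mathbf u_0$ gives $-\langle\mathbf u_0,\hat{\mathbf O}\rangle_\dagger=|\mathbf u_0|^2_\dagger$. So $\langle\mathbf w,\hat{\mathbf O}\rangle=\zeta+O(\varepsilon)$, which completes ii). Part iii) follows from (15) and $|\hat Q|^2=\|\hat X\|_*$. ∎

### F. Proof of Proposition 5

Near the fixed point, soft-thresholding is affine, and its output is supported within the support of $\hat A$. Let $y=(\mathbf q,\mathbf a,\mathbf l,\mathbf b)$ be a variation of $(\mathbf Q,\mathbf A,\mathbf L,\mathbf B)$, with $\mathbf a$ so supported. Let $\mathcal H$ be the Hessian of $\sum_nf_n$ in $y$, and define the symmetric operator $\mathcal Q$ by

$$\langle y,\mathcal Qy\rangle:=\langle\mathbf q,\Lambda\mathbf q\rangle+\langle\mathbf a,\Lambda\mathbf a\rangle+|\mathbf b-\mathbf a|^2.$$

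Eliminate the multipliers as in (12). Then $1+s$ is an eigenvalue whenever $\mathcal R(s):=s\mathcal T+\mathcal H+(c+\mu+\mu/s)\mathcal Q$ is singular, where

$$\mathcal Ty:=\big(\mathcal M\mathbf q,\ \ c(I+2D)\mathbf a,\ \ \mathcal H_{lq}\mathbf q+\mathcal H_{ll}\mathbf l,\ \ (\mathcal Hy)_b+c(\mathbf b-\mathbf a)\big).$$

The operator $\mathcal T$ is block triangular with positive definite diagonal blocks. So $\det\mathcal R(s)>0$ for large $s$.

For $y_\Xi:=(\mathbf 1\hat Q\Xi,0,\hat L\Xi,0)$, rotational invariance gives

$$\mathcal Hy_\Xi=(-\hat{\mathbf O}\Xi,0,0,0)\in\mathrm{range}\,\mathcal Q,\qquad\mathcal Ty_\Xi=(\mathcal M\mathbf 1\hat Q\Xi,0,0,0).$$

The proof of Lemma 1, with $Ra$ added inside $\mathcal P_\Omega$, shows that $\mathcal H$ is positive definite on the orthogonal complement $\mathcal N$ of $\{y_\Xi\}$ in $\ker\mathcal Q$.

Decompose the space as $\{y_\Xi\}\oplus\mathcal N\oplus\mathrm{range}\,\mathcal Q$. Multiply $\mathcal R(s)$ on both sides by $\mathrm{diag}(s^{-1/2},1,s^{1/2})$, and let $s\downarrow0$. In the limit, the block $\mathcal H|_{\mathcal N}\succ0$ decouples, and the last diagonal block is $\mu\mathcal Q\succ0$. The Schur complement on the first block is the form

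$$\Xi\mapsto\langle\mathbf 1\hat Q\Xi,\mathcal M\mathbf 1\hat Q\Xi\rangle-|\hat{\mathbf O}\Xi|^2_\dagger/\mu.$$

Its determinant is negative by hypothesis. Hence $\det\mathcal R(s)<0$ for small $s>0$, and the determinant vanishes at some $s>0$. ∎

## References

[1] M. Mardani, G. Mateos, and G. B. Giannakis, "In-network sparsity-regularized rank minimization: Algorithms and applications," arXiv:1203.1570, 2012.

[2] M. Hong and Z.-Q. Luo, "On the linear convergence of the alternating direction method of multipliers," *Math. Program.*, vol. 162, 2017.

[3] M. Hong, D. Hajinezhad, and M.-M. Zhao, "Prox-PDA: The proximal primal-dual algorithm for fast distributed nonconvex optimization and learning over networks," in *Proc. ICML*, 2017.

[4] M. Hong, J. D. Lee, and M. Razaviyayn, "Gradient primal-dual algorithm converges to second-order stationary solutions for nonconvex distributed optimization," arXiv:1802.08941, 2018.

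[5] S. Li, Z. Zhu, and Q. Li, "Second-order KKT guarantees for Bregman ADMM in nonconvex and non-Lipschitz optimization," arXiv:2606.28307, 2026.

[6] Z. Zhu, Q. Li, X. Yang, G. Tang, and M. B. Wakin, "Global optimality in distributed low-rank matrix factorization," arXiv:1811.03129, 2018.

[7] J. Zhang and Z.-Q. Luo, "A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization," arXiv:1812.10229, 2018.

[8] M. Hong, S. Zeng, J. Zhang, and H. Sun, "On the divergence of decentralized non-convex optimization," arXiv:2006.11662, 2020.

[9] L. Li, K. Deng, J. Hu, and C. Cui, "Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization," arXiv:2611.40934, 2026.

[10] H. Zhang, D. Kim, S. Cha, and H. Vikalo, "FedRot-LoRA: Mitigating rotational misalignment in federated LoRA," arXiv:2602.23638, 2026.

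[11] M. Krupa, "Bifurcations of relative equilibria," *SIAM J. Math. Anal.*, vol. 21, 1990.

[12] M. Fruchart, R. Hanai, P. B. Littlewood, and V. Vitelli, "Non-reciprocal phase transitions," *Nature*, vol. 592, 2021.

[13] E. N. Lorenz, "Deterministic nonperiodic flow," *J. Atmos. Sci.*, vol. 20, 1963.

[14] Q. Li, Z. Zhu, and G. Tang, "The non-convex geometry of low-rank matrix optimization," *Inf. Inference*, vol. 8, 2019.

[15] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[16] A. Vanderbauwhede, "Centre manifolds, normal forms and elementary bifurcations," *Dynamics Reported*, vol. 2, 1989.
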